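# A Short Proof of the Error Asymptotics for Periodic Smoothing Splines on a Uniform Grid

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We derive the asymptotic variance and bias of a periodic smoothing spline on a uniform grid, due to Rice and Rosenblatt [5], without computing the spline. The argument also shows that the remainder printed in their bias formula is too small in part of its stated range, and it supplies the missing term.

The data are
$$x_j=g(j/n)+\xi_j,\qquad j=0,\dots,n-1,$$
where the errors $\xi_j$ are uncorrelated, with mean $0$ and variance $\sigma^2>0$. Fix an integer $m\ge1$ and put $p=2m$. The cubic spline corresponds to $p=4$. Let $e_k(t)=\exp(2\pi ikt)$, and let $H$ be the space of periodic functions $\varphi=\sum\hat\varphi_ke_k$ with
$$J(\varphi)=\sum_k k^p|\hat\varphi_k|^2=(2\pi)^{-p}\int_0^1|\varphi^{(m)}(t)|^2\,dt<\infty .$$
These Fourier series converge absolutely. We assume throughout that $g\in H$. This holds under the assumption of [5] that $g\in C^m[0,1]$ and that its derivatives of orders $0,\dots,m-1$ agree at $0$ and $1$.

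For $\lambda>0$, the periodic smoothing spline $f$ is the minimizer over $H$ of
$$\frac1n\sum_{j=0}^{n-1}|f(j/n)-x_j|^2+\lambda J(f).\tag{1}$$
The quadratic part of (1) is the square of a Hilbert norm on $H$, so $f$ exists, is unique, and depends linearly on the data. (The penalty in [5] is printed with the factor $(2\pi)^{-m}$, but the theorems and calculations there use the normalization (1).)

With $\|\cdot\|$ the norm of $L^2[0,1]$, the integrated mean squared error (IMSE) is
$$E\|f-g\|^2=B^2+V,\qquad B=\|Ef-g\|,\qquad V=E\|f-Ef\|^2 .$$

## 2. Statement and Discussion of Results

Limits are taken as $n\to\infty$, with $\lambda=\lambda(n)$. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it eventually lies between positive constants.

**Theorem 1.** *Let $\lambda\to0$. Then $V\to0$ if and only if $\lambda n^p\to\infty$, and when this holds,*
$$V\sim\frac{\sigma^2}{n\lambda^{1/p}}\int_{-\infty}^{\infty}\frac{dy}{(1+y^p)^2}.\tag{2}$$

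To describe the bias, write $g=\sum a_ke_k$ and set
$$w_k=\frac1{1+\lambda k^p},\qquad M=\sum_{|k|\le n/2}(1-w_k)^2|a_k|^2=\sum_{|k|\le n/2}|a_k|^2\frac{\lambda^2k^{2p}}{(1+\lambda k^p)^2}.$$

**Theorem 2.** *Let $\lambda\to0$ and $\lambda n^p\to\infty$.*

(i) *Suppose that $|a_k|^2=O(|k|^{-p-1-\epsilon})$ with $\epsilon>0$, and put $r=(p+1+\epsilon)/2$. Then*
$$B^2=M+O(n^{-p})\qquad\text{if }\epsilon\ge p-1,\tag{3}$$
$$B^2=M+O\big(n^{-p}+n^{-r}\lambda^{(r-1)/p}\big)\qquad\text{if }\epsilon<p-1.\tag{4}$$

(ii) *If $|a_k|^2\asymp|k|^{-p-1-\epsilon}$ with $0<\epsilon<p$, then $B^2\sim M\asymp\lambda^{1+\epsilon/p}$.*

(iii) *If $g$ is not constant and $A=\sum k^{2p}|a_k|^2<\infty$, then $B^2\sim M\sim A\lambda^2$.*

For constant $g$ the bias is zero.

**Corollary.** *Among sequences with $\lambda\to0$ and $\lambda n^p\to\infty$, the best order of the IMSE is $n^{-(p+\epsilon)/(p+1+\epsilon)}$ in case* (ii) *and $n^{-2p/(2p+1)}$ in case* (iii). *For the cubic spline these orders are $n^{-(4+\epsilon)/(5+\epsilon)}$ and $n^{-8/9}$.*

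For $p=4$ these statements are Theorems 1 and 2 of [5] and their corollary. For general $p$ they are Theorems 3 and 4 of [5] and their corollary, with the exponent in the $o$-term of Eq. (18) there read as negative, as in Eq. (7).

There is one substantive difference. The remainder in (i) is given in [5] as $O(n^{-p-1-\epsilon}\lambda^{-1/p}+n^{-p})$. Since $n\lambda^{1/p}\to\infty$, this asserts (3) for every $\epsilon>0$. **We do not prove that assertion for $\epsilon<p-1$, because it is false there.** Section 3 gives counterexamples and shows that the extra term in (4) is attained. The proof in [5] bounds the square of the aliasing error but omits its product with the main term. The rates of convergence are unaffected.

Earlier sharp results rest on an explicit solution of (1). Wahba [8] studied the error at the data points in this way, and Schwarz and Krivobokova [7] obtain pointwise asymptotics from an explicit Demmler–Reinsch basis. Eubank [3] gives an elementary explicit treatment of the linear smoothing spline. Rice and Rosenblatt find every Fourier coefficient of $f$, express $V$ and $B^2$ as double series, and reduce each series by its own succession of remainder estimates.

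Here the explicit solution, both double series and their reduction are replaced by one deterministic statement, Lemma 2. It says that $f$ is close to the trigonometric interpolant of the data with its coefficients multiplied by $w_k$. Its proof consists of two substitutions in the Euler equation of (1). We apply it to the noise to obtain the variance and to the signal to obtain the bias, for all $m$ at once.

Comparison with a simpler smoother is an established idea. The multipliers $w_k$ are those of the continuous periodic smoothing spline of Cogburn and Davis [1]. Eggermont and LaRiccia [2] compare discrete and continuous problems variationally and obtain upper bounds for random designs, using reproducing kernels and estimates of quadrature error. We compare instead with the minimizer of (1) among trigonometric polynomials on which the discrete and continuous norms coincide. The splitting into low and high frequencies is customary in Galerkin methods, and Lemma 1 is the standard aliasing estimate (see, for example, Kreiss and Oliger [4]). We include its proof.

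Theorem 2 will follow from a formula that holds for each $n$ and needs no further decay of the $a_k$. Let $\Lambda=\{k\in\mathbb Z:-n/2<k\le n/2\}$, and put
$$\eta=\frac1{\lambda n^p},\qquad \tau=n^{-p}\sum_{|k|\ge n/2}k^p|a_k|^2,$$
$$\alpha_k=\sum_{s\ne0}a_{k+sn},\qquad X=\operatorname{Re}\sum_{k\in\Lambda}w_k(1-w_k)\,a_k\overline{\alpha_k}.$$

**Theorem 3.** *If $g\in H$ and $\lambda n^p\ge1$, then*
$$B^2=M-2X+O(\eta M+\tau),\qquad X=O\big(\sqrt{M\tau}\big).\tag{5}$$
*In particular,*
$$B^2=M-2X+O\big(n^{-p}J(g)\big).\tag{6}$$
*The implied constants depend only on $m$.*

## 3. Examples

The following examples show that (4) cannot be replaced by (3). They are not used in the proofs. Let $0<\epsilon<p-1$, so that $m<r<p$, and write $h=\lambda^{1/p}$. In both examples $a_k=a_{-k}\ge0$. Thus $g$ is real and every term of $X$ is nonnegative.

First take $a_0=0$ and $a_k=|k|^{-r}$ for $k\ne0$. Then $g\in H$, and $g$ is a periodic $C^m$ function if $\epsilon>1$. Let $h\to0$ and $nh\to\infty$. For large $n$ and $1/(2h)\le k\le1/h$ we have
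$$w_k(1-w_k)\asymp1,\qquad a_k\ge h^r,\qquad \alpha_k\ge a_{k-n}\ge n^{-r}.$$
Hence $X\ge cn^{-r}h^{r-1}$ for some $c>0$. By (6), the extra term in (4) is attained whenever it is of larger order than $n^{-p}$. For the cubic spline with $\epsilon=2$ and the optimal order $\lambda=n^{-4/7}$, this gives
$$M-B^2\asymp n^{-27/7},$$
whereas Eq. (9) of [5] would give $O(n^{-4})$.

Next keep only those coefficients for which $|k|+1$ is a power of $2$. Now $\sum|k|^ma_k<\infty$, so $g$ is a periodic $C^m$ function for every $\epsilon$ in our range. Take $\lambda=1/\log n$. When $n$ is a power of $2$, the term $k=1$ gives $X\ge cn^{-r}/\log n$, which is not $O(n^{-p})$. So (3) can fail under the hypotheses of [5] for every $m$ and every $0<\epsilon<p-1$.

## 4. Proofs of Theorems

Let $T$ be the span of the $n$ functions $e_k$, $k\in\Lambda$. They are orthonormal both in $L^2$ and for the average over the grid. We may therefore identify a data vector with its interpolant $x\in T$. If $I\varphi\in T$ denotes the interpolant of $\varphi$, then (1) becomes
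$$\|x-If\|^2+\lambda J(f).\tag{7}$$
Define operators on $T$ by $De_k=k^pe_k$ and $W=(1+\lambda D)^{-1}$. Then $We_k=w_ke_k$ and $0\le W\le1$. Put $K=5\cdot2^p$.

**Lemma 1.** *If $v\in H$ is orthogonal to $T$, then $\|v\|^2+\|Iv\|^2\le Kn^{-p}J(v)$.*

*Proof.* For $k\in\Lambda$ and $s\neq0$ we have $|k+sn|\ge|s|n/2$. In particular $\|v\|^2\le(2/n)^pJ(v)$. The $k$th coefficient of $Iv$ is $\sum_{s\ne0}\hat v_{k+sn}$. Since $\sum_{s\ne0}s^{-p}<4$, the Cauchy–Schwarz inequality bounds its squared modulus by
$$4(2/n)^p\sum_{s\ne0}(k+sn)^p|\hat v_{k+sn}|^2 .$$
Sum over $k\in\Lambda$. ∎

**Lemma 2.** *For every $\lambda>0$ and $x\in T$, the minimizer $f$ of* (7) *satisfies*
$$\|f-Wx\|\le K\eta\,\|x-Wx\|,\tag{8}$$
$$\|x\|\le(1+K+\lambda n^p)\,\|f\|.\tag{9}$$

*Proof.* Write $f=u+v$ with $u\in T$ and $v\perp T$, and let $z=Iv$. The Euler equation of (7) is
$$\langle x-u-z,\,I\varphi\rangle=\lambda\sum_k k^p\hat f_k\overline{\hat\varphi_k},\qquad\varphi\in H.$$
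Letting $\varphi$ range over $T$ gives
$$x-u-z=\lambda Du.\tag{10}$$
Taking $\varphi=v$ then gives $J(v)=\langle Du,z\rangle$, so by Lemma 1
$$\|v\|^2+\|z\|^2\le Kn^{-p}\langle Du,z\rangle.\tag{11}$$

By (10), $u=W(x-z)$ and $\lambda Du=(1-W)(x-z)$. Since $1-W\ge0$, the right side of (11) is at most $K\eta\|x-Wx\|\,\|z\|$. Hence
$$\big(\|v\|^2+\|z\|^2\big)^{1/2}\le K\eta\|x-Wx\|.$$
This proves (8), because $f-Wx=v-Wz$ and $v\perp Wz$.

Also $\|Du\|\le n^p\|u\|$, so (11) gives $\|z\|\le K\|u\|$. Inserting these two bounds in (10) and using $\|u\|\le\|f\|$ proves (9). ∎

*Proof of Theorem 1.* By linearity, $f-Ef$ is the spline for the data $\xi\in T$. Each Fourier coefficient of $\xi$ has mean square $\sigma^2/n$, so
$$E\|\xi\|^2=\sigma^2,\qquad V_0:=E\|W\xi\|^2=\frac{\sigma^2}n\sum_{k\in\Lambda}w_k^2 .$$
By (9), $V\ge\sigma^2(1+K+\lambda n^p)^{-2}$. Thus $V\to0$ forces $\lambda n^p\to\infty$.

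Conversely, suppose that $\lambda n^p\to\infty$, and let $h=\lambda^{1/p}$. Then $h\sum_\Lambda w_k^2$ is a Riemann sum for the integral in (2), with mesh $h\to0$ and range $|y|\le nh/2\to\infty$. The integrand is integrable and decreases in $|y|$, so the sum converges to the integral. Thus $V_0$ satisfies (2), and in particular $V_0\asymp\eta^{1/p}\to0$. By (8) and Minkowski's inequality,
$$\big|\sqrt V-\sqrt{V_0}\big|\le K\eta\sigma=o\big(\sqrt{V_0}\big).\qquad∎$$

*Proof of Theorem 3.* Write $g=g_0+g_1$ with $g_0\in T$ and $g_1\perp T$. Put
$$b=(1-W)g_0,\qquad \alpha=Ig_1=\sum_{k\in\Lambda}\alpha_ke_k.$$
Lemma 1 gives $\|g_1\|^2+\|\alpha\|^2\le K\tau$. Moreover $0\le M-\|b\|^2\le2^p\tau$, since the two sums differ only by the term $k=-n/2$ when $n$ is even. In particular $X=\operatorname{Re}\langle b,W\alpha\rangle$ satisfies $|X|\le\sqrt{KM\tau}$.

Now $Ef$ is the spline for the data $x=g_0+\alpha$, and both
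$$g-Wx=b-W\alpha+g_1\qquad\text{and}\qquad x-Wx=b+(1-W)\alpha$$
have norm at most $\rho=\sqrt M+\sqrt{K\tau}$. By (8), $B$ differs from $\|g-Wx\|$ by at most $K\eta\rho$. As $\eta\le1$,
$$B^2=\|b-W\alpha\|^2+\|g_1\|^2+O(\eta\rho^2)=M-2X+O(\eta M+\tau).$$
This is (5). Since $(1-w_k)^2\le\lambda k^p$, we have $\eta M\le n^{-p}J(g)$. Also $\tau\le n^{-p}J(g)$, and (6) follows. ∎

*Proof of Theorem 2.* Again let $h=\lambda^{1/p}$, so that $1-w_k\asymp\min(1,h|k|)^p$ uniformly in $k\ne0$. For $1<\beta<\gamma+1$,
$$\sum_{1\le k\le n/2}\min(1,hk)^\gamma\,k^{-\beta}\asymp h^{\beta-1}.\tag{12}$$
Indeed, $1/h\le n/2$ for large $n$, the terms with $k\le1/h$ have a sum of this order, and the rest contribute $O(h^{\beta-1})$.

(i) We have $a_k=O(|k|^{-r})$ with $r>1$. The bound $|k+sn|\ge|s|n/2$ gives $\alpha_k=O(n^{-r})$ uniformly on $\Lambda$. Therefore
$$X=O\Big(n^{-r}\sum_{1\le k\le n/2}\min(1,hk)^p\,k^{-r}\Big).$$
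If $\epsilon\ge p-1$, then $r\ge p$ and $X=O(n^{-p})$. Otherwise $r<p$, and (12) gives $X=O(n^{-r}h^{r-1})$. Now apply (6).

For the other two parts, (5) shows that $B^2\sim M$ as soon as $\tau=o(M)$.

(ii) By (12) with $\gamma=2p$ and $\beta=p+1+\epsilon$, we have $M\asymp h^{p+\epsilon}$. (Any fixed finite set of terms contributes only $O(h^{2p})$.) Also $\tau=O(n^{-p-\epsilon})$, which is $o(M)$ because $nh\to\infty$.

(iii) By dominated convergence, $M/\lambda^2=\sum_{|k|\le n/2}w_k^2k^{2p}|a_k|^2\to A>0$. Also $\tau\le2^pAn^{-2p}=o(\lambda^2)$. ∎

*Proof of Corollary.* Let $q=p+\epsilon$ in case (ii) and $q=2p$ in case (iii). By Theorems 1 and 2, the IMSE has order $h^q+(nh)^{-1}$. One of these two terms is always at least $n^{-q/(q+1)}$, and both equal it when $h=n^{-1/(q+1)}$. ∎

## 5. Final Remarks

Lemma 2 involves no probability and its constant depends only on $m$, so it remains true when $\lambda$ is chosen from the data. The theorems themselves concern nonrandom $\lambda$.

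Periodicity and equal spacing provide the space $T$, on which sampling is an isometry and the penalty is diagonal. We make no claim about unequal spacing or about the nonperiodic smoothing spline, whose boundary effects are analyzed in [6].

## References

1. R. Cogburn and H. T. Davis, Periodic splines and spectral estimation, *Ann. Statist.* **2** (1974), 1108–1126.
2. P. P. B. Eggermont and V. N. LaRiccia, Uniform error bounds for smoothing splines, *in* "High Dimensional Probability," IMS Lecture Notes–Monograph Series Vol. 51, pp. 220–237, 2006; arXiv:math/0612776.
3. R. L. Eubank, A simple smoothing spline, *Amer. Statist.* **48** (1994), 103–106.
4. H.-O. Kreiss and J. Oliger, Stability of the Fourier method, *SIAM J. Numer. Anal.* **16** (1979), 421–433.
5. J. Rice and M. Rosenblatt, Integrated mean squared error of a smoothing spline, *J. Approx. Theory* **33** (1981), 353–369.
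6. J. Rice and M. Rosenblatt, Smoothing splines: regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
7. K. Schwarz and T. Krivobokova, A unified framework for spline estimators, arXiv:1602.06318, 2016.
8. G. Wahba, Smoothing noisy data with spline functions, *Numer. Math.* **24** (1975), 383–393.
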